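# Worst-Case Coverage of Resampling-Based Prediction Intervals Under Covariate Shift, With an Application to Least Squares

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Qin, Liu, Li, and Huang (2024) calibrate prediction intervals under covariate shift by refitting a working model to bootstrap samples. They state that correct weights give asymptotically nominal coverage even if the working model is wrong. We study the limits of this guarantee. Let $a$ be the nominal miscoverage rate, and let the number of resamples be large. At a fixed distribution, under a Donsker condition and mild nondegeneracy conditions, the limiting miscoverage is at most $2a$, even when the best-fitting parameter is not unique. An example exceeds $1.7a$, so two theorems of that article need an additional assumption. Along sequences of distributions, for finite working models whose log-likelihood ratios span $r$ dimensions and obey a third-moment condition, the worst ratio of actual to nominal miscoverage is $\sqrt r\,(4/3)^{r/2}$ up to absolute constants. For least squares with $p$ covariates, a fixed working variance, and $n\ge4p^2$ observations, we prove a finite-sample bound for every distribution, with an inflation factor exponential in $p$ and an additive error for estimating the test distribution. Exponential growth is unavoidable: with seven covariates, a nominal 95% interval can have coverage arbitrarily close to zero.

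**KEYWORDS:** Bootstrap calibration; Covariate shift; Lower bound; Model misspecification; Prediction interval

## 1. Introduction

Conformal prediction is valued because its coverage does not depend on the quality of the fitted model. Tibshirani et al. (2019) extended this property to a known covariate shift. Estimated shifts are treated by Lei and Candès (2021), Yang, Kuchibhotla, and Tchetgen Tchetgen (2024), and Pournaderi (2026), among others.

Let the training points $\xi_i=(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be iid from $P$. An independent test point $\xi_0$ follows $Q$, where $dQ=w(\mathbf x)\,dP$. We seek a set that misses $Y_0$ with probability $a$. Qin, Liu, Li, and Huang (2024), hereafter QLLH, construct one without data splitting. They use a fitted conditional cumulative distribution function (CDF) as the score and approximate its distribution by resampling and refitting. Their Theorems 3 and 4 assert asymptotically nominal coverage under an incorrect outcome model, provided that the weights are correct. This half of double robustness is what makes the method distribution-free. It is natural to ask whether it can be made uniform, or valid in finite samples, as it is for conformal prediction.

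This article gives three answers, each pairing a guarantee with an example. They are summarized in Table 1. The guarantees allow covariate shift, whereas the examples need none. We do not address the other half of double robustness, in which the outcome model is correct.

**Table 1.** Worst-case inflation of the miscoverage rate, under the conditions of the cited theorems.

| Setting | Attained | Never exceeded |
|---|---|---|
| Fixed distribution (Theorems 1, 2) | $1.7$ | $2$ |
| Sequences, finite model of dimension $r\ge4$ (Theorem 3) | $\frac14\sqrt{\pi(r-3)}\,(4/3)^{r/2}$ | $\sqrt{2\pi(r+8)/3}\,(4/3)^{r/2}$ |
| Least squares, fixed variance, all distributions (Theorem 4) | $\{e/(e-1)\}^p$ | $2000\cdot11^p$ |

Complete proofs are given in the supplementary materials at the end of the article.

## 2. Limits of Resampling-Based Prediction

### 2.1. The Procedure and Existing Results

Let $F(y\mid\mathbf x;\theta)$, $\theta\in\Theta$, be a working model. Write $\ell_\theta(\xi)$ for its log density and $S_\theta(\xi)=F(y\mid\mathbf x;\theta)$ for the score. Let $\widehat P$ be the empirical distribution of the training data, and let $\widehat Q$ put mass proportional to an estimated weight $\widehat w(\mathbf X_i)$ on $\xi_i$. For one test point, Algorithms 1 and 2 of QLLH proceed as follows.

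> **Algorithm 1: Resampling-based prediction set**
>
> 1. Compute the maximum likelihood estimator $\widehat\theta$.
> 2. For $b=1,\dots,B$, refit the model to $n$ draws from $\widehat P$, obtaining $\widehat\theta^b$. Independently draw $\xi^b$ from $\widehat Q$, and set $U^b=S_{\widehat\theta^b}(\xi^b)$.
> 3. With $k=\lfloor Ba/2\rfloor$, let $L_n$ and $R_n$ be the $k$th and $(B-k)$th smallest $U^b$, where $L_n=-\infty$ if $k=0$.
> 4. Report $\{y:L_n\le F(y\mid\mathbf X_0;\widehat\theta)\le R_n\}$.

Denote the miscoverage probability by $m_{n,B}$. With exchangeable, untied scores it would equal $a_B=(2k+1)/(B+1)$, which tends to $a$ as $B\to\infty$. The error in estimating the test distribution is measured by
$$\Delta_n=\sup_{\theta,u}\big|\widehat Q(S_\theta\le u)-Q(S_\theta\le u)\big|.$$

Bootstrap calibration of prediction intervals was studied by Beran (1990), Lawless and Fredette (2005), and Zhang and Politis (2023) under correctly specified models. Spokoiny and Zhilova (2015) treat confidence sets under misspecification, around a single best-fitting parameter. El Karoui and Purdom (2018) document failures of the pairs bootstrap when $p/n$ does not vanish.

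The closest guarantees are the $1-2a$ bounds for the jackknife+ (Barber et al. 2021) and the jackknife+-after-bootstrap (Kim, Xu, and Barber 2020). Those methods evaluate fits on held-out points and avoid the full-data fit, so their bounds do not cover Algorithm 1. We borrow their device of comparing pairs of miscovered points.

Random Gaussian limits for inconsistent bootstraps are well known; see Beran (1997), Efron and Tibshirani (1998), and, for tied models, Huggins and Miller (2023). Cavaliere and Georgiev (2020) give conditions under which bootstrap p-values nevertheless remain uniform. Our contribution is to bound the error when they do not.

### 2.2. Coverage at a Fixed Distribution

Let $\Theta_0$ be the set of maximizers of $P\ell_\theta$. Under misspecification it can contain many points. For example, a symmetry of the training population can make several fits equally good, although they predict differently in the test population. We use the following conditions, of which (A) is that of QLLH.

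**(A)** $\Theta$ is a compact Euclidean set, $S_\theta(\xi)$ and $\ell_\theta(\xi)$ are continuous in $\theta$, and $\sup_\theta|\ell_\theta|\le K$ for a function $K$ with $PK<\infty$.

**(D)** (i) $PK^2<\infty$, and $\{\ell_\theta\}$ is $P$-Donsker. (ii) No two distinct points of $\Theta_0$ have $P$-almost surely equal log densities. (iii) Each $S_\theta$ is atomless under $Q$.

**(W)** $\widehat Qg\to Qg$ in probability for every bounded measurable $g$.

The Donsker property holds, for instance, if $\ell_\theta$ is Lipschitz in $\theta$ with a square-integrable constant. Condition (W) says that the weights are correct. It holds for known weights, and for a consistently estimated exponential tilt with bounded covariates.

We first give the intuition. In the limit, $\widehat\theta$ maximizes a Gaussian process $Z$ over $\Theta_0$, while $\widehat\theta^b$ maximizes $Z+Z'$ for an independent copy $Z'$. The bootstrap is thus generally inconsistent. However, a maximizer is unchanged by rescaling, and the pair $(Z,(Z+Z')/\sqrt2)$ is a mixture of iid pairs. This is enough symmetry to control the coverage.

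**Theorem 1.** Under Conditions (A), (D), and (W), for every $B$ the limit of $m_{n,B}$ exists and
$$\lim_{n\to\infty}m_{n,B}\le2a_B.$$
The limit equals $a_B$ if $\Theta_0$ is a single point.

The bound does not depend on the dimension of $\Theta$ or the geometry of $\Theta_0$. Most of the loss it allows can occur.

**Theorem 2.** For every $a\in(0,0.2]$, there are a finite working model and a distribution $P=Q$, with bounded covariates and a continuous outcome, such that (A) and (D) hold and, for any weights satisfying (W),
$$\lim_{n\to\infty}m_{n,B}>1.7a\quad\text{for all sufficiently large }B.$$

In this example the exponential tilt model is correct, with zero tilt, and Conditions (W1) and (W2) of QLLH hold. Yet a nominal 95% interval has limiting coverage below 91.5%. Their Theorems 3 and 4 therefore do not hold as stated. Under our conditions, uniqueness of the best-fitting parameter restores their conclusion.

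We have not closed the gap between 1.7 and 2. However, Theorem 1 also holds for resamples of size $\lceil\nu n\rceil$ with any $\nu>0$, and 2 is the smallest constant valid for all $\nu$ (Section S.3).

### 2.3. Coverage Along Sequences of Distributions

A uniform guarantee must allow $(P,Q)=(P_n,Q_n)$ to vary with $n$. Exact ties can then become near ties, and the rescaling argument fails. We study this problem for finite models of arbitrary size.

**(U)** (i) $\Theta$ is a fixed finite set, and likelihood ties are broken by a fixed order. (ii) The centered differences $\ell_\theta-\ell_{\theta'}$ span a subspace of $L^2(P_n)$ of dimension at most $r$. Every $g$ in this subspace satisfies $P_n|g|^3\le\Lambda(P_ng^2)^{3/2}$, with $\Lambda$ free of $n$. (iii) $\Delta_n\to0$ in probability.

Let $\kappa_r$ be the smallest constant such that $\limsup_nm_{n,B}\le\kappa_ra_B$ for all $a$ and $B$ whenever (U) holds.

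Informally, the fit can now be any function of $Z\sim N(0,I_r)$, and the refit is the same function of $Z+Z'$. If extreme scores occur when $|Z|$ is small, the resamples seldom reproduce them. This mechanism turns out to be the worst possible, up to a constant factor.

**Theorem 3.** (a) For every $r\ge4$,
$$\frac{\sqrt{\pi(r-3)}}4\Big(\frac43\Big)^{r/2}\le\kappa_r\le\sqrt{\frac{2\pi(r+8)}3}\Big(\frac43\Big)^{r/2}.$$
(b) For every $a\in(0,1)$, $r\ge1$, and $\varepsilon>0$, there are a working model and a sequence $P_n=Q_n$ satisfying (U) such that, for all sufficiently large $B$,
$$\limsup_n\,(1-m_{n,B})\le a^{-1}(4/5)^{r/2}+\varepsilon.$$

The lower bound in (a) is necessarily attained at small levels $a$. Together, the two parts show that uniform coverage breaks down at a dimension of order $\log(1/a)$, however large the sample. By contrast, Theorem 1 holds in every dimension.

## 3. Finite-Sample Coverage With Least Squares

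The examples behind Theorems 2 and 3 use specially constructed working models. We now turn to the normal linear model $N(\mathbf x^\top\theta,\sigma^2)$, $\theta\in\mathbb R^p$, which QLLH use in their data examples. We impose no moment, rank, or continuity conditions. When a design is singular, any least squares solution may be used.

If $\sigma$ is fixed, a resampled score exceeds the original score at the same point whenever refitting lowers the prediction there. It thus suffices to show that refitting cannot move a prediction in one direction with overwhelming probability. The next result establishes this for every dataset. Here $\Pr^*$ denotes probability over the resampling.

**Proposition 1.** Let $n\ge4p^2$. For every dataset and every $\mathbf x$ in the span of the training covariates,
$$\Pr{}^*(\mathbf x^\top\widehat\theta^1\ge\mathbf x^\top\widehat\theta)\ge(2000\cdot11^p)^{-1}.$$

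The proof combines the determinantal representation of least squares, used for resampling by Wu (1986), with Bonami's fourth-moment argument (O'Donnell 2014, chap. 9).

**Theorem 4.** (a) Let $\sigma$ be fixed and $n\ge4p^2$. Suppose that $\xi_0$ is independent of the training data and $\widehat Q$ jointly. Then, for all $P$, $Q$, $a$, and $B$,
$$m_{n,B}\le2000\cdot11^p\,a_B+2\mathbb E\Delta_n.$$
(b) Let $\sigma$ be either fixed or estimated by maximum likelihood, and let $Q=P$ and $\widehat w\equiv1$. For all $p\ge1$, $a\in(0,1)$, and $\varepsilon>0$, and all sufficiently large $B$,
$$\liminf_n\,\sup_Pm_{n,B}\ge\min\Big\{1,\ a\Big(\frac e{e-1}\Big)^p\Big\}-\varepsilon.$$

The sets $\{S_\theta\le u\}$ are halfspaces here. For known weights, standard bounds give $\mathbb E\Delta_n\le C(p\,Pw^2/n)^{1/2}$ with an absolute constant $C$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

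The constant in (a) is too large to be useful at conventional levels, and we do not know the best base of the exponential. The theorem shows that a finite correction factor, independent of $n$ and $P$, exists and that its logarithm has order $p$. Since $(1-e^{-1})^7<0.041$, part (b) gives worst-case coverage tending to zero when $p=7$ and $a=0.05$.

All these losses come from calibrating with resampled fits while predicting with the original fit. They can be removed at the price of additional randomness in the interval.

**Proposition 2.** In Step 4 of Algorithm 1, replace $\widehat\theta$ by the fit to one further resample. For any working model, under the independence assumption of Theorem 4(a), the miscoverage is at most $a_B+2\mathbb E\Delta_n$.

## Supplementary Materials

### S.1. Reduction to Tail Probabilities

Let $U=S_{\widehat\theta}(\xi_0)$, $\tau^-=\Pr^*(U^1\le U)$, and $\tau^+=\Pr^*(U^1\ge U)$. Put $\psi_j(t)=\Pr\{\mathrm{Bin}(B,t)\le j\}$. Given the data and $\xi_0$, the $U^b$ are iid, so
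$$m_{n,B}=\mathbb E\psi_{k-1}(\tau^-)+\mathbb E\psi_k(\tau^+).\tag{1}$$

**Lemma 1.** (i) If $\Pr(\tau^\pm\le t)\le ct$ for all $t$, the right side of (1) is at most $ca_B$.

(ii) For fixed laws of $\tau^\pm$, its lower limit as $B\to\infty$ is at least $\Pr(\tau^-<a/2)+\Pr(\tau^+<a/2)$.

(iii) Drawing the $\xi^b$ from $Q$ instead of $\widehat Q$ changes $m_{n,B}$ by at most $2B\,\mathbb E\Delta_n$.

*Proof.* We have $\psi_j(t)=\Pr(V_{(j+1)}>t)$, where $V_{(j+1)}$ is an order statistic of $B$ uniform variables and has mean $(j+1)/(B+1)$. This gives (i). Part (ii) follows from the law of large numbers and Fatou's lemma. For (iii), each $\tau^\pm$ changes by at most $\Delta_n$, and $\psi_j$ is $B$-Lipschitz. ∎

### S.2. Proof of Theorem 1

*Step 1: the weights.* Fix $(\theta,u)\in\Theta\times[0,1]$. By (A) and (D)(iii), for $Q$-almost every $\xi$ the indicator $I\{S_{\theta'}(\xi)\le u'\}$ is constant for $(\theta',u')$ near $(\theta,u)$. By dominated convergence and compactness, these indicators are covered by finitely many brackets of arbitrarily small $L^1(Q)$ size. Applying (W) to the endpoints gives $\Delta_n\to0$ in probability. By Lemma 1(iii), we may draw the $\xi^b$ from $Q$.

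*Step 2: the fits.* Let $\widehat P^b$ be the empirical distribution of the $b$th resample. For a Donsker class, the bootstrap empirical process converges conditionally to the same limit as the empirical process (van der Vaart and Wellner 1996, Theorems 3.6.1 and 3.6.3). The resamples are conditionally independent. Hence the processes
$$\sqrt n(\widehat P-P)\ell_\theta,\qquad\sqrt n(\widehat P^b-\widehat P)\ell_\theta\quad(b\le B)$$
converge jointly in $C(\Theta)$ to iid centered Gaussian processes $Z,Z_1,\dots,Z_B$.

A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all its increments between distinct points have positive variance (Kim and Pollard 1990, Lemma 2.6). By (D)(ii), this applies on $\Theta_0$. Write $T(z)$ for the maximizer of $z$ over $\Theta_0$.

Suppose $z_n\to z$ in $C(\Theta)$, $T(z)$ is unique, and $\theta_n$ maximizes $\sqrt nP\ell_\theta+z_n(\theta)$. Then
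$$0\le\sqrt n\,(P\ell_{T(z)}-P\ell_{\theta_n})\le z_n(\theta_n)-z_n(T(z)).$$
Every limit point of $\theta_n$ thus lies in $\Theta_0$ and maximizes $z$ there, so $\theta_n\to T(z)$. The extended continuous mapping theorem gives
$$(\widehat\theta,\widehat\theta^1,\dots,\widehat\theta^B)\ \xrightarrow{d}\ (T(Z),T(Z+Z_1),\dots,T(Z+Z_B)).$$

Given the fits, the miscoverage probability is a continuous function of them, because the scores are continuous in $\theta$ and ties have probability zero. Thus $m_{n,B}$ converges to the right side of (1) with
$$\tau^+=1-\tau^-=\Pr\{S_{T(\widetilde Z)}(\xi')\ge S_{T(Z)}(\xi)\mid Z,\xi\}.$$
Here $\xi,\xi'$ are independent draws from $Q$, and $\widetilde Z=(Z+Z_1)/\sqrt2$. We have used the scale invariance of $T$. If $\Theta_0$ is a point, $\tau^\pm$ are uniform and the limit is $a_B$.

*Step 3: the factor two.* Let $\rho=1/\sqrt2$. The pair $(Z,\widetilde Z)$ has the law of
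$$(\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_1,\ \sqrt\rho\,G_0+\sqrt{1-\rho}\,G_2),$$
where the $G_j$ are independent copies of $Z$. We may therefore regard $\Xi=(Z,\xi)$ and $\Xi'=(\widetilde Z,\xi')$ as conditionally iid given $G_0$.

Let $A=\{\tau^+\le t\}$ and $\mu=\Pr(\Xi\in A)$, and write $S,S'$ for the scores of $\Xi,\Xi'$. By Jensen's inequality and exchangeability,
$$\mu^2\le\Pr(\Xi\in A,\Xi'\in A)\le2\Pr(\Xi\in A,\ S'\ge S)\le2t\mu.$$
Hence $\mu\le2t$. The same argument applies to $\tau^-$, and Lemma 1(i) completes the proof. ∎

### S.3. Proofs of Theorems 2 and 3

**Upper bound in Theorem 3.** By Lemma 1(iii), replace $\widehat Q$ by $Q_n$. Passing to subsequences, assume that the dimension in (U) is constant. Dimension zero is trivial, and the claimed bound increases with $r$, so we may take the dimension to be $r\ge1$.

Let $\mathbf t_n$ be an orthonormal basis of the subspace. Put $Z_n=\sqrt n\widehat P\mathbf t_n$ and $Z_n^b=\sqrt n(\widehat P^b-\widehat P)\mathbf t_n$. The sample covariance of $\mathbf t_n$ tends to $I_r$ in probability, and its sample third absolute moment is bounded in probability. Lyapunov's theorem, applied unconditionally and conditionally, shows that $(Z_n,Z_n^1,\dots,Z_n^B)$ is asymptotically standard normal.

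Log-likelihood differences are affine in $Z_n$. Therefore $\widehat\theta=T_n(Z_n)$ and $\widehat\theta^b=T_n(Z_n+Z_n^b)$, where $T_n$ has convex level sets. Weak convergence to a standard normal law is uniform over convex Borel sets (Ranga Rao 1962). Since $\Theta$ is finite, replacing these vectors by independent standard normal vectors changes the joint law of the fits by $o(1)$ in total variation. We call this the Gaussian reduction.

By Lemma 1(i), it now suffices to bound $\mu=\Pr\{\tau(Z,\xi)\le t\}$ for an arbitrary measurable function $s$, where
$$\tau(z,\xi)=\Pr\{s(z+Z',\xi')\ge s(z,\xi)\}.$$
Here $Z,Z'$ are standard normal with density $\phi$, the points $\xi,\xi'$ are iid, and all four are independent. The lower tail follows by changing the sign of $s$.

Put $\alpha(z)=\Pr\{\tau(z,\xi)\le t\}$, so that $\mu=\int\alpha\phi$. The density $\phi(z)\phi(z'-z)$ of $(Z,Z+Z')$ dominates the symmetric kernel $\min\{\phi(z),\phi(z')\}\phi(z'-z)$. Restrict to pairs that both have $\tau\le t$, and symmetrize. This gives
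$$2t\mu\ge\iint\min\{\phi(z),\phi(z')\}\,\phi(z'-z)\,\alpha(z)\alpha(z')\,dz\,dz'.\tag{2}$$

Define $g_\omega(z)=\phi(z)^{1/2}e^{i\omega|z|^2/2}$ and the Cauchy density $c(\omega)=2/\{\pi(1+4\omega^2)\}$. Its characteristic function is $e^{-|u|/2}$, so
$$\min\{\phi(z),\phi(z')\}=\int g_\omega(z)\overline{g_\omega(z')}\,c(\omega)\,d\omega.$$
With $\mathcal F$ the unitary Fourier transform, the right side of (2) is $\int J(\omega)c(\omega)\,d\omega$, where
$$J(\omega)=\int|\mathcal F(\alpha g_\omega)(v)|^2e^{-|v|^2/2}\,dv\ge0.$$

We have $\mu=\langle\alpha g_\omega,g_\omega\rangle$, and $|\mathcal Fg_\omega|^2$ is the $N(0,(1/4+\omega^2)I_r)$ density. For $\omega^2<3/4$, Plancherel's identity and the Cauchy–Schwarz inequality yield
$$\mu^2\le J(\omega)\int|\mathcal Fg_\omega(v)|^2e^{|v|^2/2}\,dv=J(\omega)\,(3/4-\omega^2)^{-r/2}.$$
Substituting $\omega=\sqrt3u/2$, we obtain
$$2t\ge\mu\Big(\frac34\Big)^{r/2}\frac{\sqrt3}\pi\int_{-1}^1\frac{(1-u^2)^{r/2}}{1+3u^2}\,du.$$
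Finally, $(1+3u^2)^{-1}\ge(1-u^2)^3$, and
$$\int_{-1}^1(1-u^2)^m\,du=\frac{\sqrt\pi\,\Gamma(m+1)}{\Gamma(m+3/2)}\ge\sqrt{\frac\pi{m+1}}.$$
Taking $m=r/2+3$ gives $\mu\le t\sqrt{2\pi(r+8)/3}\,(4/3)^{r/2}$. ∎

The lower bounds share one construction. Let $Z,Z'$ be independent and standard normal, and consider two cases:

- **Case I:** $(\zeta,\zeta')=(Z,(Z+Z')/\sqrt2)$, with $Z$ scalar.
- **Case II:** $(\zeta,\zeta')=(Z,Z+Z')$, with $Z$ in $\mathbb R^r$.

**Lemma 2.** Let $\alpha$ and $g$ be continuous, with values in $(0,1/2]$ and $(0,1]$ respectively. Put
$$q(z)=\mathbb E[\alpha(\zeta')I\{g(\zeta')\ge g(z)\}\mid\zeta=z].$$
For each $\varepsilon>0$ there is an example with a finite working model and no shift in which, for all large $B$,
$$\liminf_nm_{n,B}\ge2\,\mathbb E[\alpha(\zeta)I\{q(\zeta)<a/2\}]-\varepsilon.$$
In Case I the example satisfies the conditions of Theorem 2. In Case II it satisfies (U) with $\widehat w\equiv1$.

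*Proof.* Define $s(z,u)=g(z)[I\{u<\alpha(z)\}-I\{u>1-\alpha(z)\}]$. Let $\mathbf X=(\mathbf V,W)$, where $\mathbf V$ is a vector of independent random signs. Let $W$ and $Y$ be uniform on $[0,1]$, with $\mathbf V,W,Y$ independent. For an integer $d\ge2$, a finite set $\Theta$, and a map $z(\theta)$, take the working density on $[-1,2]$ to be
$$f(y\mid\mathbf X;\theta)=\begin{cases}\{3+s(z(\theta),W)\}/8,&-1\le y<0,\\ c\exp(\theta^\top\mathbf V),&0\le y\le1,\\ \text{the remaining mass},&1<y\le2.\end{cases}$$
Choose $c>0$ so that the middle value never exceeds $1/(8d)$. The log density is bounded, the scores are atomless, and almost surely
$$\ell_\theta=\log c+\theta^\top\mathbf V,\qquad0\le8S_\theta-3-s(z(\theta),W)\le1/d.\tag{3}$$

In Case I, let $\Theta$ be a finite $1/d$-net of the unit sphere in $\mathbb R^d$, and let $z(\theta)=\sqrt d\,\theta_1$. Then $\Theta_0=\Theta$, and (A) and (D) hold. By Section S.2, the limiting fit $\vartheta$ and refit $\vartheta'$ are the net points nearest to the directions of $\mathbf Z$ and $\mathbf Z+\mathbf Z'$, where $\mathbf Z,\mathbf Z'$ are independent $N(0,I_d)$. Take these vectors to be initial segments of two fixed iid sequences. The strong law gives $(z(\vartheta),z(\vartheta'))\to(\zeta,\zeta')$ almost surely as $d\to\infty$.

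In Case II, let $\Theta=d^{-1}\mathbb Z^r\cap[-d,d]^r$ and $z(\theta)=\theta$. Add a covariate $V_0\in[0,1]$, and change the exponent in the working density to $\theta^\top\mathbf V-V_0|\theta|^2/2$. Under $P_n$, set $V_0=n^{-1/2}$. Condition (U) holds, since linear combinations of signs have kurtosis at most 3. The fit is the grid point nearest to $\sqrt n\,\overline{\mathbf V}$. After the Gaussian reduction, $\vartheta$ and $\vartheta'$ are the grid points nearest to $Z$ and $Z+Z'$, so the same convergence holds.

In both cases, the score bound in (3) shows that $\tau^+$ in the Gaussian problem is at most
$$\overline\tau_d^+=\Pr\{s(z(\vartheta'),W')\ge s(z(\vartheta),W)-1/d\mid\text{the original Gaussian variables},\,W\},$$
where $W'$ is an independent copy of $W$. Define $\overline\tau_d^-$ symmetrically. Because $\psi_j$ is nonincreasing, Lemma 1(ii) gives
$$\liminf_B\,\liminf_nm_{n,B}\ge\Pr(\overline\tau_d^+<a/2)+\Pr(\overline\tau_d^-<a/2).$$
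The function $s$ is continuous almost everywhere. By the reverse Fatou lemma, $\limsup_d\overline\tau_d^+\le q(\zeta)$ almost surely on $\{W<\alpha(\zeta)\}$. The same holds for $\overline\tau_d^-$ on $\{W>1-\alpha(\zeta)\}$. Apply Fatou's lemma and take $d$ large. ∎

**Proof of Theorem 2.** Let $\Phi$ be the standard normal CDF. Set
$$\gamma=\sqrt2-1,\qquad h=\phi(0.4)/\Phi(0.4)=0.5618\ldots,\qquad\lambda=\sqrt2\gamma h.$$
In Case I, take $g=\Phi$ and $\alpha(z)=\min\{1/2,\ 0.86a\,e^{\lambda z-\lambda^2/2}\}$. Given $\zeta=z$, the variable $\zeta'$ is $N(z/\sqrt2,1/2)$. Completing the square, with $x=\gamma(z-h)$, gives
$$q(z)\le0.86a\,e^{(\gamma-\gamma^2/2)h^2}\,e^{hx}\Phi(-x).$$
The function $e^{hx}\Phi(-x)$ is log-concave and stationary at $x=-0.4$. Its maximum is therefore $e^{-0.4h}\Phi(0.4)<0.5236$. Also $e^{(\gamma-\gamma^2/2)h^2}<1.1094$. Hence $q(z)<0.4996a$ for every $z$.

Since $(x-1/2)_+\le x^4$ and $e^{6\lambda^2}<2$, for $a\le0.2$ we have
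$$2\mathbb E\alpha(\zeta)\ge1.72a\{1-2(0.86a)^3\}>1.702a.$$
Lemma 2 completes the proof. ∎

For resamples of size $\lceil\nu n\rceil$, the proofs of Theorem 1 and Case I apply with $Z+Z'/\sqrt\nu$, and thus with correlation $\rho=\{\nu/(1+\nu)\}^{1/2}$. For $a\le1/2$, take $g=\Phi$ and $\alpha\equiv(1-\varepsilon)a$. Then $q(z)\to(1-\varepsilon)a/2$ as $\nu\to\infty$, so the inflation factor can be made arbitrarily close to 2.

**Lower bounds in Theorem 3.** Use Case II with $g(z)=(1+|z|^2)^{-1}$.

For (a), take $\alpha(z)=e^{-|z|^2/4}/2$, so that $2\mathbb E\alpha(\zeta)=(2/3)^{r/2}$. Completing the square gives
$$q(z)=\tfrac12\,2^{-r/2}\,\mathbb E\big[e^{(|G|^2-|z|^2)/4}I\{|G|\le|z|\}\big],\qquad G\sim N(z/2,I_r/2).$$
The variable $|G|^2$ is the sum of a unit-scale gamma variable of shape $(r-1)/2$ and an independent variable. By Stirling's lower bound, its density is at most $\{\pi(r-3)\}^{-1/2}$. Hence
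$$2q(z)\le a_*:=4\cdot2^{-r/2}\{\pi(r-3)\}^{-1/2}<1.$$
Apply Lemma 2 and let $a\downarrow a_*$. This gives $\kappa_r\ge(2/3)^{r/2}/a_*$, as claimed.

For (b), take $\alpha\equiv1/2$. Then
$$2\mathbb Eq(\zeta)=\Pr(|Z+Z'|\le|Z|)\le\mathbb Ee^{(|Z|^2-|Z+Z'|^2)/4}=(4/5)^{r/2}.$$
Markov's inequality and Lemma 2 give the result. ∎

### S.4. Proof of Proposition 1

Let $N=(N_1,\dots,N_n)$ be the resampling counts. Write $N^S=\prod_{i\in S}N_i$ and $(n)_j=n(n-1)\cdots(n-j+1)$.

**Lemma 3.** If $n\ge4p^2$ and $G(N)=\sum_{|S|=p}g_SN^S$, then $\mathbb EG^4\le500\cdot11^p(\mathbb EG^2)^2$. Moreover, $\mathbb EG^2>0$ unless all $g_S$ vanish.

*Proof.* Let $\mathbb E_0$ denote expectation for independent Poisson(1) counts. We first show that every multilinear polynomial of degree at most $p$ satisfies
$$\mathbb E_0G^4\le11^p(\mathbb E_0G^2)^2.$$
Use induction on the number of variables. Write $G=u+(N_n-1)v$, where $u,v$ do not involve $N_n$ and $v$ has degree at most $p-1$. The first four moments of $N_n-1$ are $0,1,1,4$. Hence
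$$\mathbb E_0G^4=\mathbb E_0(u^4+6u^2v^2+4uv^3+4v^4)\le\mathbb E_0(u^4+6.6u^2v^2+11v^4),$$
using $4|uv^3|\le0.6u^2v^2+(20/3)v^4$. Since $6.6\le2\sqrt{11}$, the Cauchy–Schwarz inequality and the induction hypothesis bound this by $11^p(\mathbb E_0u^2+\mathbb E_0v^2)^2$, as required.

Next we compare second moments. Expanding $N_i^2=(N_i)_2+N_i$ and using multinomial factorial moments gives
$$\mathbb EG^2=\sum_{|I|\le p}\frac{(n)_{2p-|I|}}{n^{2p-|I|}}\Big(\sum_{S\supseteq I}g_S\Big)^2.$$
The same formula holds for $\mathbb E_0G^2$ with each ratio replaced by 1. Each ratio is at least $1-2p^2/n\ge1/2$, so $\mathbb E_0G^2\le2\mathbb EG^2$. The terms with $|I|=p$ prove the positivity claim.

Finally we compare fourth moments. Let $G_m$ be the value of $G$ after $m$ draws. Then $G_m/\binom mp$ is a U-statistic, so its fourth moment is nonincreasing in $m\ge p$ by Jensen's inequality. Let $M$ be Poisson with mean $n$. Conditioning on $M$ and applying Jensen's inequality again,
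$$\mathbb E_0G^4\ge\mathbb EG^4\left[\frac{\mathbb E\{(M)_pI(M\le n)\}}{(n)_p}\right]^4\ge\mathbb EG^4\,\{\Pr(M\le n-p)\}^4.$$
The median of $M$ is $n$, and each atom has mass at most $(2\pi n)^{-1/2}$. Thus $\Pr(M\le n-p)\ge1/2-p(2\pi n)^{-1/2}>0.3$. The three bounds combine to give the lemma, since $4/0.3^4<500$. ∎

To prove the proposition, restrict to the span of the training covariates. We may thus assume that the design matrix $\mathbb X$ has full column rank $p\ge1$. Let $\mathbb X^{(j)}$ be this matrix with its $j$th column replaced by the residual vector of the original fit. With the subscript $S$ selecting rows, define
$$D(N)=\sum_{|S|=p}N^S(\det\mathbb X_S)^2,\qquad G(N)=\sum_{|S|=p}N^S\det\mathbb X_S\sum_{j=1}^px_j\det\mathbb X_S^{(j)}.$$
By the Cauchy–Binet formula, $D(N)$ is the determinant of the resampled Gram matrix. By the same formula and Cramer's rule,
$$G(N)=D(N)\,\mathbf x^\top(\widehat\theta^1-\widehat\theta)\quad\text{when }D(N)>0.$$
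If $D(N)=0$, every term of $G(N)$ vanishes. Since $G(1,\dots,1)=0$ and $\mathbb EN^S$ does not depend on $S$, we have $\mathbb EG=0$.

If $G$ is not the zero polynomial, the Cauchy–Schwarz and Hölder inequalities give
$$\Pr{}^*(G>0)\ge\frac{(\mathbb E|G|/2)^2}{\mathbb EG^2}\ge\frac{(\mathbb EG^2)^2}{4\mathbb EG^4}.$$
If $G$ is the zero polynomial, the two predictions agree whenever $D>0$, and $\Pr^*(D>0)\ge(\mathbb ED^2)^2/\mathbb ED^4$. In either case Lemma 3 gives the bound. ∎

### S.5. Proof of Theorem 4

*Part (a).* Fix the data, and put $\delta=(2000\cdot11^p)^{-1}$. Applying Proposition 1 to $-\mathbf X_i$ shows that refitting leaves the score at each training point at least as large with probability at least $\delta$. Hence, at any test point $\xi$,
$$\tau^+\ge\delta\,\widehat Q\{\xi':S_{\widehat\theta}(\xi')\ge S_{\widehat\theta}(\xi)\}.$$
It follows that $\widehat Q(\tau^+\le t)\le t/\delta$. The same holds for $\tau^-$, using $+\mathbf X_i$. By Lemma 1(i), a test point drawn from $\widehat Q$ is missed with probability at most $a_B/\delta$. Drawing it from $Q$ changes each of the two tail probabilities by at most $\Delta_n$. Taking expectations proves (a).

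*Part (b).* The example runs $p$ copies of the classical bootstrap failure for a sample maximum (Bickel and Freedman 1981). Fix $\alpha\in(0,1)$ with $\alpha(1-e^{-1})^p<a$. Choose $\eta\in(0,1-\alpha)$ so small that
$$\tfrac12\alpha(1-e^{-1})^p+2\eta<a/2.\tag{4}$$
Let $\mathbf 1$ be the vector of ones and $\mathbf e_j$ the $j$th coordinate vector. For a constant $\lambda$ and an integer $H$, let $P_n$ generate four types of observation:

1. With probability $\alpha$, $\mathbf X=\pm\mathbf 1$ with equally likely signs, and $Y=0$.
2. With probability $p\lambda/n$, $\mathbf X=n^h\mathbf e_j$ and $Y=n^h(1+h/H)$. The axis $j\in\{1,\dots,p\}$ and the level $h\in\{1,\dots,H\}$ are independent and uniform.
3. With probability $\eta$, $\mathbf X=0$ and $Y=n^{H+1}$.
4. Otherwise, $\mathbf X=0$ and $Y=0$.

Consider a sample or resample with a type 2 point on every axis, and let $h_j$ be the highest level on axis $j$. The normal equations are $(D+n_1\mathbf 1\mathbf 1^\top)\theta=D\mathbf s$. Here $n_1\le n$ counts the type 1 points, $D$ is diagonal with entries at least $n^2$, and $s_j=1+h_j/H+O(1/n)$. The fitted coefficients are therefore $1+h_j/H+O(1/n)$. If there are $n_3$ points of type 3, the estimated variance is $n^{2H+2}\{n_3/n+o(1)\}$. On such samples and resamples, the ratio of the refitted to the fitted variance tends to 1 in probability.

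Choose an integer $J$ with $pe^{-J}<\eta$. Let $E$ be the event that every axis has at least $J$ type 2 training points and a unique highest one. The counts on the axes are asymptotically independent Poisson($\lambda$). Choosing first $\lambda$ and then $H$ large gives $\liminf_n\Pr(E)\ge1-\eta$.

On $E$, a resample omits an entire axis with probability at most $\eta$. It contains all $p$ highest points with probability $(1-e^{-1})^p+o(1)$. In every other case,
$$0<\mathbf 1^\top\widehat\theta^b\le\mathbf 1^\top\widehat\theta-1/H+o(1),\qquad\text{while }\mathbf 1^\top\widehat\theta\le2p+o(1).$$

A type 1 test point with $\mathbf X_0=-\mathbf 1$ has residual $\mathbf 1^\top\widehat\theta>0$. Apart from an event of vanishing probability, a resampled score can reach its score in only three ways:

- the resample omits an axis;
- $\xi^b$ has type 2 or 3;
- $\xi^b$ has covariate $-\mathbf 1$, and the resample contains all $p$ highest points.

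Thus, on $E$, $\tau^+$ is at most the left side of (4) plus $o_p(1)$. The same holds for $\tau^-$ when $\mathbf X_0=\mathbf 1$. By (1) and the law of large numbers, $\liminf_B\liminf_nm_{n,B}\ge\alpha(1-\eta)$. Take $\alpha$ close to $\min\{1,a(1-e^{-1})^{-p}\}$ and $\eta$ small. ∎

### S.6. Proof of Proposition 2

If the test point were drawn from $\widehat Q$, its score under the additional refit and $U^1,\dots,U^B$ would be iid given the data. The miscoverage would then be at most $a_B$, by Lemma 1(i) with $c=1$. Drawing it from $Q$ changes each tail probability by at most $\Delta_n$. ∎
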